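# Shannon entropy of the measurement record without replicas: a gap in the $c$-effective theorem, and monotonicity for general records in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patil and Ludwig showed by the replica method that the effective central charge $c_{\rm eff}$ decreases under measurement-induced renormalization group (RG) flow. We bound the size of this decrease, without using replicas. For weak monitoring of a field of dimension $X<1$, we bound $c-c_{\rm eff}$ below by the error spectrum of the optimal Bayesian estimate. The bound gives the exact value $(1-X)^3$ for Gaussian fields. For reflection-positive fields with $X<1/2$ and Gaussian moment growth, including the Ising spin, we deduce an explicit gap that depends only on data of the *unmeasured* theory. Both results follow from a quantitative concavity of the Shannon entropy in the volume, valid in every dimension, which also sharpens the $g$-effective theorem. Lastly, assuming a conformally invariant scaling limit, we prove concavity for records with an arbitrary joint law, along any flow triggered by improving or degrading the read-out.

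## I. Introduction

Measuring a critical system everywhere can drive it to a new critical point, dominated by the randomness of the outcomes. The Shannon entropy of the measurement record then plays the role of a free energy [3,4]. Weak Gaussian monitoring of a scaling field $\varphi$ in a 2D conformal field theory (CFT) $S_*$ is usually described by the $R\to1$ limit of

$$-\mathbb S=-\sum_{a=1}^R S_*^{(a)}+\Delta\int d^2x\sum_{a\ne b}\varphi^{(a)}\varphi^{(b)}.\tag{1}$$

If $c(R)$ is the infrared (IR) central charge of this action, then $c_{\rm eff}=c'(1)$. The Shannon entropy on a sphere of radius $L$ contains the universal term $\frac13(c-c_{\rm eff})\ln L$, where $c$ is the central charge of $S_*$.

Patil and Ludwig [1] applied Zamolodchikov's equation [5] to Eq. (1) and obtained $c_{\rm eff}<c$. They also obtained an analogue for the effective boundary entropy $s_{\rm eff}=\ln g_{\rm eff}$, and asked for information-theoretic proofs. More recently [2] they derived $c_{\rm eff}^{\rm IR}\le c_{\rm eff}^{\rm UV}$ for flows triggered by changing the measurement strength at any ultraviolet (UV) fixed point, with counterparts for $g_{\rm eff}$ and for a surface anomaly $b_{\rm eff}$.

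Both works use the Gaussian protocol and assume unbroken replica symmetry and analyticity in $R$. Their sum rules express the decrease through an averaged square in the monitored theory. This fixes the sign, but gives no a priori bound on the size.

We go beyond these results in three ways.

* Theorem 1 shows that the entropy on a $p$-sphere is concave in the volume, with an explicit remainder, for every $p$.
* Theorem 2 turns the remainder into lower bounds on $c-c_{\rm eff}$. These include a positive gap determined by the unmeasured CFT.
* Theorem 3 extends monotonicity to arbitrary records, arbitrary local read-out noise, and marginally relevant flows. Unlike the first two, it assumes conformal invariance of the monitored scaling limit. For the Gaussian protocol with $p\le2$ it recovers the inequalities of Ref. [2].

Several ideas come from earlier work. Position-dependent couplings and Möbius transformations are used in Refs. [6,7]. The sorting argument in Sec. IV adapts the entropic $F$- and $a$-theorems [8]. Our regulator uses the bulk-to-boundary propagator [9]. The link between measured Gaussian fields and double-trace deformations appears in Ref. [10]. Appendix B combines the standard second-moment bound on relative entropy with reflection positivity.

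We also use the I–MMSE formula [11]. If $\Psi$ is a random element of a separable Hilbert space with $\mathbb E\|\Psi\|^2<\infty$, and $h_s=\sqrt s\,\Psi+{}$white noise, then

$$I(\Psi;h_t)=\frac12\int_0^t\mathbb E\big\|\Psi-\mathbb E[\Psi|h_s]\big\|^2ds.\tag{2}$$

The following assumptions concern only the unmeasured field. The last two are needed only for Theorem 2(c).

**Assumptions**

1. *Conformal covariance.* $\varphi$ is a real, centered random distribution on the unit sphere $S^p$, with $\mathbb E\varphi(x)\varphi(x')=|x-x'|^{-2X}$ and $0<X<p/2$. For every Möbius map $\gamma$, including inversions, $|\gamma'|^X\varphi\circ\gamma$ has the law of $\varphi$.
2. *Reflection positivity.* Let $\theta$ denote the action on observables of the inversion in the boundary of a spherical cap. Then $\mathbb E[O\,\theta O]\ge0$ for every real square-integrable function $O$ of the field in the cap.
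3. *Moment growth.* There is $A\ge1$ such that, for all $n$ and all bounded $f_i\ge0$,
$$\mathbb E\,\varphi(f_1)\cdots\varphi(f_{2n})\le A^n\sum_{\rm pairings}\prod\mathbb E\,\varphi(f_i)\varphi(f_j).$$

For $p=2$, all three hold with $A=1$ for Gaussian fields and for the critical Ising spin field, which has $X=1/8$. In the Ising case, existence and covariance follow from Ref. [12], reflection positivity is inherited from the lattice, and Assumption 3 is Newman's inequality [13].

Section II proves the first two theorems. Section III treats defects and higher dimensions, and Sec. IV treats general records. Two appendices contain the technical steps.

## II. The $c$-effective theorem with a gap

We keep $p$ general for now. Put $y=p-2X$ and $V=|S^p|L^p$, and choose the unit of length so that $2\Delta=1$. After rescaling to the unit sphere, the measurement behind Eq. (1) reveals each spherical-harmonic coefficient of the field as

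$$\sqrt\lambda\,\varphi_{lm}+\text{independent standard Gaussian noise},\qquad\lambda=L^y.$$

Let $G_l=\mathbb E\varphi_{lm}^2$. Let $e_l(\lambda)$ be the mean-square error of the conditional expectation of $\varphi_{lm}$ given the whole record. Define

$$z_l=\lambda G_l,\qquad u_l=\lambda e_l(\lambda),\qquad \mathcal D(L)=\sum_{l\ge0}w_l\,(u_l-u_{l+1})^2,\tag{3}$$

where $w_l=\binom{l+p-1}{l}$. Clearly $0\le u_l\le z_l$.

The Shannon entropy is the mutual information between field and record, plus the extensive entropy of the noise. It needs a UV regulator, and we choose one that respects conformal symmetry. On hyperbolic space $\mathbb H^{p+1}$, with polar coordinates $\zeta=(r,\omega)$, set

$$\Phi(\zeta)=\mathcal N\int_{S^p}\frac{\varphi(x)\,dx}{(\cosh r-\sinh r\ \omega\cdot x)^{p-X}}=\sum_{l,m}b_l(r)\varphi_{lm}Y_{lm}(\omega).$$

For a region $B$, let $h_B$ be the restriction to $B$ of $h=\sqrt\kappa\,\Phi+W$, where $W$ is white noise. With cutoff $\epsilon$ and $B_\rho$ the ball of radius $\rho$, define

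$$I_\epsilon(V)=I(\varphi;h_{B_\rho}),\qquad\kappa=y\epsilon^y,\qquad{\rm vol}(B_\rho)=\frac{V}{p\epsilon^p}.\tag{4}$$

Appendix A fixes $\mathcal N$ and shows that the law of $\Phi$ is invariant under isometries. It also shows that Eq. (4) is just a smooth mode cutoff: mode $l$ is measured with a strength that tends to $\lambda$ as $\epsilon\to0$.

A *scaling function* $F(V)$ is any finite pointwise limit of $I_\epsilon(V)-\alpha_\epsilon V-\beta_\epsilon$ along a sequence $\epsilon\to0$.

**Theorem 1.** *Under Assumption 1, $I_\epsilon$ is concave for every $\epsilon$. Every scaling function satisfies, in the sense of distributions,*

$$\boxed{-V^2F''(V)\ \ge\ \frac{y^2}{2p^2}\,\mathcal D(L).}\tag{5}$$

*Proof. Step 1: tangent balls.* Let $v(\rho)=\mathbb E\,{\rm Var}(\Phi(\zeta)\,|\,h_B)$, where $B$ is a ball of radius $\rho$ and $\zeta\in\partial B$. By invariance this depends only on $\rho$. A larger ball contains a smaller one tangent to it at $\zeta$, and more data cannot increase the mean-square error. Hence $v$ is nonincreasing.

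*Step 2: concavity.* Apply Eq. (2) to the shell $B_{\rho_1}\setminus B_{\rho_0}$, conditionally on $h_{B_{\rho_0}}$. At intermediate strengths, the error at a point of the shell lies between the errors given $h_{B_{\rho_1}}$ and given $h_{B_{\rho_0}}$. The field $\Phi$ is uniformly continuous in $L^2$. So the information gained per unit volume lies between $\frac\kappa2v(\rho_1)-o(1)$ and $\frac\kappa2v(\rho_0)+o(1)$, uniformly as $\rho_1-\rho_0\to0$. Summing over thin shells gives

$$I(\varphi;h_{B_\rho})=\frac\kappa2\int_0^\rho v(r)\,d\,{\rm vol}(B_r).\tag{6}$$

With Step 1, this proves concavity.

*Step 3: the remainder.* Fix $\zeta=(\rho,\omega_0)$. Let $B'$ be the ball of radius $\rho+\delta$ centered at $(\delta,-\omega_0)$. It contains $B_\rho$ and has $\zeta$ on its boundary. In direction $\omega$, the crescent $\Omega=B'\setminus B_\rho$ has radial thickness $\delta(1-\omega\cdot\omega_0)+O(\delta^2)$.

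Put $\eta=\Phi-\mathbb E[\Phi|h_{B_\rho}]$ and $k(\zeta')=\mathbb E\,\eta(\zeta)\eta(\zeta')$, a continuous function. The variable

$$T=\sqrt\kappa\int_\Omega k\,\big(h-\sqrt\kappa\,\mathbb E[\Phi|h_{B_\rho}]\big)=\kappa\int_\Omega k\eta+\sqrt\kappa\int_\Omega kW$$

is a function of $h_{B'}$. The noise on $\Omega$ is independent of $\eta$, so

$$v(\rho+\delta)\le\mathbb E(\eta(\zeta)-T)^2=v(\rho)-\kappa\int_\Omega k^2+O(\delta^2).$$

Therefore, for almost every $\rho$,

$$-v'(\rho)\ge\kappa\sinh^p\!\rho\int_{S^p}(1-\omega\cdot\omega_0)\,k(\rho,\omega)^2\,d\omega.\tag{7}$$

Since $v$ is monotone, Eq. (7) also holds as an inequality of measures.

*Step 4: modes.* Let $e_l^\epsilon$ be the error of $\varphi_{lm}$ given $h_{B_\rho}$. By rotation invariance, $k(\rho,\cdot)=\sum_lb_l(\rho)^2e_l^\epsilon Z_l$, where $Z_l=\sum_mY_{lm}(\omega_0)Y_{lm}$. Equations (4), (6), (7) and the identity (A2) give

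$$-V^2I_\epsilon''\ge\frac{y^2}{2p^2}\sum_lw_l(\hat u_l-\hat u_{l+1})^2,\qquad\hat u_l=L^p\epsilon^{-2X}b_l(\rho)^2e_l^\epsilon.$$

By Appendix A, $\hat u_l\to u_l$ for all but countably many $L$. Pointwise convergence of concave functions is locally uniform. Integrating against a nonnegative test function and applying Fatou's lemma yields Eq. (5). ∎

Now take $p=2$, and write

$$\nu=1-X,\qquad\mu=\frac{\pi4^\nu\Gamma(\nu)}{\Gamma(X)},\qquad\text{so that}\quad G_l=\mu\frac{\Gamma(l+X)}{\Gamma(l+2-X)}\sim\mu l^{-2\nu}.$$

Let $F$ be a scaling function whose entropy density $a=\lim_{V\to\infty}F/V$ is finite. We set

$$c-c_{\rm eff}:=\liminf_{L\to\infty}\frac{3\,(F-aV)}{\ln L}.\tag{8}$$

This is the usual quantity whenever $F$ has the standard form $aV+\frac13(c-c_{\rm eff})\ln L+O(1)$.

**Theorem 2.** *Let $p=2$ and let Assumption 1 hold.*

*(a) Every scaling function with finite $a$ satisfies*

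$$\boxed{c-c_{\rm eff}\ \ge\ 3\nu^2\liminf_{L\to\infty}\sum_{l\ge0}(l+1)(u_l-u_{l+1})^2.}\tag{9}$$

*(b) Suppose that at one wave number $K>0$ the relative error $e_l/G_l$, with $l=\lfloor KL\rfloor$, has lower limit $\varrho>0$ as $L\to\infty$. Then*

$$c-c_{\rm eff}\ \ge\ 2\nu^3\,\frac{(\varrho\mu K^{-2\nu})^2}{1+\ln(1/\varrho)}.\tag{10}$$

*(c) If $X<1/2$ and Assumptions 2 and 3 hold, then scaling functions with finite $a$ exist, and each satisfies*

$$\boxed{c-c_{\rm eff}\ \ge\ 12\nu^4\mu^2\Big(\frac{\mu\nu^2}{3X}\Big)^{2\nu/X}\Big(\frac{1-2X}{8\pi A}\Big)^{2/X}>0.}\tag{11}$$

*Proof.* (a) Let $C$ be smaller than the right side of Eq. (9). By Eq. (5), $-V^2F''\ge C/6$ for large $V$. Thus $F-aV-\frac C6\ln V$ is eventually concave, and it is $o(V)$. Such a function is eventually nondecreasing, hence bounded below. Since $\ln V=2\ln L+{\rm const}$, we get $c-c_{\rm eff}\ge C$.

(b) Put $z=\mu K^{-2\nu}$. Define $K'$ by $(K'/K)^{2\nu}=e/\varrho$, and let $l'=\lfloor K'L\rfloor$. Then $\liminf u_l=\varrho z$, while $u_{l'}\le z_{l'}\to\varrho z/e$. By Cauchy–Schwarz,

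$$(u_l-u_{l'})^2\le\mathcal D(L)\sum_{j=l}^{l'-1}\frac1{j+1}.$$

The last sum tends to $(1+\ln(1/\varrho))/(2\nu)$. Now use (a) and $6(1-1/e)^2>2$.

(c) Consider

$$Q_L=\frac1{4\pi L^2}\sum_l(2l+1)(z_l-u_l).$$

This is the Edwards–Anderson parameter, the mean square of the Bayesian estimate of $\varphi(x)$ on the sphere of radius $L$. Appendix B proves the existence claim, together with

$$\limsup_{L\to\infty}Q_L\le\bar Q:=\frac3{4\pi}\Big(\frac{8\pi A}{1-2X}\Big)^{1/\nu}.\tag{12}$$

Summation by parts and Cauchy–Schwarz give

$$\sum_{l\le N}(2l+1)(u_l-u_{N+1})=\sum_{j\le N}(j+1)^2(u_j-u_{j+1})\le\frac{(N+1)(N+2)}2\sqrt{\mathcal D(L)}.$$

Because $u_l\le z_l$ for all $l$, the left side is at least

$$\sum_{l\le N}(2l+1)(z_l-z_{N+1})-4\pi L^2Q_L.$$

For $N=\lfloor KL\rfloor$, the sum here is asymptotic to $L^2\mu\nu K^{2X}/X$. Hence

$$\liminf\sqrt{\mathcal D(L)}\ge2K^{-2}\big(\mu\nu K^{2X}/X-4\pi\bar Q\big).$$

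Choose $K^{2X}=4\pi X\bar Q/(\mu\nu^2)$. The right side becomes $2\mu\nu K^{-2\nu}$, and (a) gives

$$c-c_{\rm eff}\ge12\nu^4\mu^2\Big(\frac{\mu\nu^2}{4\pi X\bar Q}\Big)^{2\nu/X}.$$

This is Eq. (11). ∎

As a check, let $\varphi$ be Gaussian. Then $u_l=z_l/(1+z_l)$, and

$$\mathcal D(L)\to2\nu\int_0^1u(1-u)\,du=\nu/3.$$

The right side of Eq. (9) is therefore $(1-X)^3$. In this case the mutual information $\frac12{\rm tr}\ln(1+\lambda G)$ is the free energy of a double-trace flow, whose central charge is known to drop by exactly $(1-X)^3$ [14]. So the constant in Eq. (9) cannot be improved. Even Eq. (10), which uses a single wave number, gives $0.47(1-X)^3$ at $\mu K^{-2\nu}=3$.

## III. The $g$-effective theorem, and higher dimensions

Theorem 1 does not require a stress tensor on $S^p$. It therefore applies when $\varphi$ is the equal-time field in the ground state of a $(p+1)$-dimensional CFT, subjected to weak Born-rule measurements.

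For $p=1$, the function $\mathfrak s_{\rm eff}(L)=-(1-L\partial_L)F$ of Ref. [1] obeys $d\mathfrak s_{\rm eff}/d\ln L=V^2F''$. Its total change from UV to IR is $s_{\rm eff}$. Integrating Eq. (5) gives

$$\boxed{s_{\rm eff}\ \le\ -\frac{(1-2X)^2}2\int_0^\infty\frac{dL}L\sum_{l\ge0}(u_l-u_{l+1})^2.}\tag{13}$$

Since $u_l\to0$ as $l\to\infty$, the integrand vanishes only if the record determines $\varphi$ exactly.

For a $(2+1)$D ground state, the logarithmic term is $-\frac13b_{\rm eff}\ln L$ [2]. Equations (9) and (10) then bound $-b_{\rm eff}$.

For $p\ge3$, suppose that $F=aV+a_1L^{p-2}+o(L^{p-2})$. The argument for Theorem 2(a), with $V^{1-2/p}$ in place of $\ln V$, gives

$$a_1\ge\frac{y^2}{4(p-2)}\liminf_{L\to\infty}L^{2-p}\mathcal D(L)\ge0.$$

Monitoring can thus only increase the curvature term in the entropy. This parallels the area theorem for entanglement [8].

## IV. General records and general ultraviolet fixed points

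Consider finitely many measurement locations $x\in S^p$ at spacing $\epsilon$, with outcomes that have an *arbitrary* joint law. Each location has a read-out quality $t_x$. Lowering the qualities means passing the outcomes through independent noisy channels, each depending only on its location and on the old and new quality there. All entropies, discrete or differential, are taken to be finite.

Gaussian noise, bit flips and erasures are examples. The outcomes may come from a classical system, a quantum state, or a monitored quantum circuit with fixed dynamics.

A Lipschitz function $\sigma$ on $S^p$ sets $t_x=t_\epsilon(\sigma(x))$, where $t_\epsilon$ is monotone. Near a fixed point $t_*$ with RG eigenvalue $y$, one takes $t_\epsilon=t_*\pm(\epsilon e^\sigma)^y$. For a marginally relevant flow, one takes the running coupling. Let $S_\epsilon[\sigma]$ be the Shannon entropy of the resulting record. In place of Assumptions 1–3 we require the following.

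**Assumption 4.** For some single-site counterterms $\beta_\epsilon$, the limit

$$F[\sigma]=\lim_{\epsilon\to0}\Big(S_\epsilon[\sigma]-\sum_x\beta_\epsilon(x,\sigma(x))\Big)$$

exists. It is continuous under uniform convergence with bounded Lipschitz constant, and invariant under $\sigma\mapsto\sigma\circ\gamma+\ln|\gamma'|$ for Möbius maps $\gamma$.

Thus $F[\sigma]$ is the entropy in the metric $e^{2\sigma}dx^2$, relative to that of the UV fixed point. Write $F(V)$ for its value at $\sigma\equiv\ln L$, write $\langle\cdot\rangle$ for the uniform average over $S^p$, and put

$$\mathcal I[\sigma,\sigma']=F[\sigma]+F[\sigma']-F[\sigma\vee\sigma']-F[\sigma\wedge\sigma'].$$

**Theorem 3.** *Under Assumption 4, $F(V)$ is concave, and*

$$\boxed{F[\sigma]\ \ge\ \big\langle F(|S^p|e^{p\sigma(x)})\big\rangle.}\tag{14}$$

*Suppose also that, for some integrable, symmetric, rotation-invariant kernel $k_L\ge0$ and all $\sigma,\sigma'$ uniformly close to $\ln L$,*

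$$\mathcal I[\sigma,\sigma']\ge\iint k_L(x,x')\,(\sigma-\sigma')_+(x)\,(\sigma'-\sigma)_+(x').\tag{15}$$

*Then, wherever $F''$ exists, $-V^2F''\ge\frac1{2p^2}\iint k_L(x,x')|x-x'|^2$.*

*Proof. Step 1: submodularity.* Given two quality profiles $t,t'$, generate the record $Z$ of quality $t\wedge t'$ by degrading the record of quality $t\vee t'$. Let $U$ be the finer outcomes at the sites where $t>t'$, and $U'$ those where $t'>t$.

The entropies $H(Z,U)$, $H(Z,U')$ and $H(Z,U,U')$ equal those of the records of qualities $t$, $t'$ and $t\vee t'$, plus the single-site entropies of the degrading noise. These extra terms cancel in

$$H(Z,U)+H(Z,U')-H(Z,U,U')-H(Z)=I(U;U'|Z)\ge0.$$

The counterterms cancel too. Hence $\mathcal I$ is a limit of conditional mutual informations, and $\mathcal I\ge0$.

*Step 2: sorting.* Let $\sigma_1,\dots,\sigma_N$ be independent uniformly random rotations of $\sigma$. Replacing a pair by its pointwise minimum and maximum does not increase $\sum_iF[\sigma_i]$. Bubble sort therefore gives

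$$F[\sigma]\ge\frac1N\sum_jF[\sigma_{(j)}],$$

where the $\sigma_{(j)}$ are the pointwise order statistics. They obey the same Lipschitz bound as $\sigma$.

Let $q$ be the quantile function of $\sigma$ under the uniform measure. It is continuous because $S^p$ is connected. At each $x$, the Glivenko–Cantelli theorem gives $\max_j|\sigma_{(j)}(x)-q(j/N)|\to0$ almost surely. The Lipschitz bound makes this convergence uniform in $x$.

All these profiles lie in a compact set, on which $F$ is uniformly continuous. So the right side tends to $\int_0^1F[q(s)]\,ds$, which is Eq. (14).

*Step 3: concavity.* Take $\sigma=\ln L+\ln|\gamma'|$, with $|\gamma'(x)|=(\cosh\tau-x_1\sinh\tau)^{-1}$. The Jacobian $J=|\gamma'|^p$ has $\langle J\rangle=1$. Invariance and Eq. (14) give

$$F(V)\ge\langle F(VJ)\rangle.\tag{16}$$

If $F$ were not concave, then $F$ minus some affine function would vanish at the ends of an interval and have a negative minimum inside it. At the smallest minimizer, Eq. (16) would fail for small $\tau$, because $J<1$ on a set of positive measure.

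*Step 4: the remainder.* Equation (15) says that $F[\sigma]+\frac12\iint k_L\sigma(x)\sigma(x')$ is submodular near $\ln L$. Applying Step 2 to this functional gives

$$F(V)-\langle F(VJ)\rangle\ge\frac14\iint k_L\,(\sigma(x)-\sigma(x'))^2.$$

Now use $\ln|\gamma'|=\tau x_1+O(\tau^2)$. Up to $o(\tau^2)$, the left side is $-\frac{p^2\tau^2}{2(p+1)}V^2F''$ and the right side is $\frac{\tau^2}{4(p+1)}\iint k_L|x-x'|^2$. ∎

For $p=1$, Theorem 3 says that $\mathfrak s_{\rm eff}(L)$ is nonincreasing. For $p=2$, the argument for Theorem 2(a) gives

$$c_{\rm eff}^{\rm UV}-c_{\rm eff}^{\rm IR}\ \ge\ \frac34\liminf_{L\to\infty}\iint k_L|x-x'|^2\ \ge\ 0,$$

where $k_L=0$ is always allowed.

Equation (14) also controls other geometries. If $F(0^+)$ and $a$ are finite, concavity gives $F(V)\ge aV+F(0^+)$. Hence

$$F[\sigma]\ge a\int e^{p\sigma}+F(0^+)\qquad\text{for every }\sigma.$$

For $p=2$, take $\sigma$ to describe a long capped cylinder of circumference $\ell$. Its entropy density, relative to the UV fixed point, is then at least the planar value $a$ for *every* $\ell$. At large $\ell$ the excess is the Casimir term $\pi(c_{\rm eff}^{\rm UV}-c_{\rm eff}^{\rm IR})/(6\ell^2)$.

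## V. Discussion and Outlook

The decrease of $c_{\rm eff}$ and $g_{\rm eff}$ has a simple information-theoretic cause. After a conformal map, the record on a larger sphere contains the record on a smaller one. One more measurement therefore yields less information on the larger sphere. Estimating how much less gives Eqs. (9), (11) and (13).

Several limitations remain. The constant in Eq. (11) is very small, about $5\times10^{-17}$ for the Ising spin. Its significance is that it depends only on $X$ and $A$, and Eqs. (9) and (10) are the bounds suited to numerical use. For $1/2\le X<1$, strict decrease still requires the non-degeneracy condition of Theorem 2(b). We have defined $c_{\rm eff}$ with one regulator and have not proved that it is regulator independent, although our lower bounds are.

Theorem 3 does not cover flows that change the measured system itself, or that improve one read-out while degrading another. We make no claim about the limit $R\to0$, or about the constant term for $p=3$ and the logarithmic term for $p=4$.

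## Appendix A: The regulator

The Poisson kernel $P(\zeta,x)=(\cosh r-\sinh r\ \omega\cdot x)^{-1}$ satisfies $P(\gamma\zeta,\gamma x)|\gamma'(x)|=P(\zeta,x)$. With Assumption 1, this makes the law of $\Phi$ invariant under isometries.

The kernel $(\sinh r)^XP^{p-X}$ is positive, and it is $O(e^{-yr})$ away from $x=\omega$. Rescale the angle between $x$ and $\omega$ by $2e^{-r}$. The integral of the kernel then tends to a positive multiple of $\int_{\mathbb R^p}(1+|t|^2)^{X-p}dt$, which is finite because $X<p/2$.

Choose $\mathcal N$ to make this kernel an approximate identity. Then

$$|b_l|\le b_0,\qquad(\sinh r)^Xb_l(r)\to1\quad\text{for each }l.\tag{A1}$$

The functions $b_lY_{lm}$ are orthogonal in $L^2(B_\rho)$. Projecting onto them shows that $h_{B_\rho}$ is equivalent to observing each $\varphi_{lm}$ in independent noise, with strength

$$\lambda_l=\kappa\int_0^\rho b_l^2\sinh^p r\,dr.$$

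Equation (4) gives $\sinh\rho\sim L/\epsilon$. Hence $\lambda_l\le\lambda_0$, and $\lambda_l\to\lambda$ for each $l$.

Fix $\delta>0$ and $N$. For small $\epsilon$, this record is less informative than all modes at strength $\lambda+\delta$. It is more informative than the modes $l\le N$ at strength $\lambda-\delta$. Letting $N\to\infty$ and using martingale convergence gives

$$e_l(\lambda+\delta)\le\liminf e_l^\epsilon\le\limsup e_l^\epsilon\le e_l(\lambda-\delta).$$

Each $e_l$ is monotone, so $e_l^\epsilon\to e_l(\lambda)$ outside a countable set of $\lambda$. With Eq. (A1), this gives $\hat u_l\to u_l$.

Finally, harmonics of degree $l$ have multiplicity $w_l+w_{l-1}$, where $w_{-1}=0$. Orthogonality and the Gegenbauer recurrence give

$$|S^p|\int Z_l^2=w_l+w_{l-1},\qquad|S^p|\int(\omega\cdot\omega_0)Z_lZ_{l+1}=w_l.$$

The remaining cross terms vanish, so

$$|S^p|\int(1-\omega\cdot\omega_0)\Big(\sum_l\alpha_lZ_l\Big)^2d\omega=\sum_lw_l(\alpha_l-\alpha_{l+1})^2.\tag{A2}$$

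## Appendix B: Reflection positivity bounds the Edwards–Anderson parameter

We work on the sphere of radius $L$, with measurement strength 1. Fix a cap $D=\{|x|<r_0\}$ in stereographic coordinates that are isometric at its center. Choose $r_0$ by

$$T_0:=\frac{\pi r_0^{2\nu}}{1-2X}=\frac1{8A}.$$

Let $\mathcal E$ be the $\sigma$-algebra generated by the field outside $D$. For a finite partition of $D$, let $f_i$ be the $L^2$-normalized indicators of its cells, and let $\xi=(\varphi(f_i))_i$. Put

$$j(t)=\mathbb E\big|\mathbb E[\xi\mid\mathcal E,\ \sqrt t\,\xi+\text{noise}]\big|^2,$$

which is nondecreasing in $t$.

*Step 1: revealing the exterior.* The covariance operator of the Bayesian estimate of $\varphi$ is rotation invariant. Its trace over $L^2(D)$ is therefore $|D|Q_L$. Revealing $\mathcal E$ makes the exterior record redundant, and can only increase the mean square of an estimate. Martingale convergence along refining partitions then gives

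$$|D|\,Q_L\le\sup_{\rm partitions}j(1).\tag{B1}$$

*Step 2: the second moment.* Condition on $\mathcal E$, and let $\Lambda$ be the likelihood ratio of $\sqrt2\,\xi+{}$noise with respect to pure noise. The relative entropy $\mathbb E\ln\Lambda$ equals $\mathbb E|\xi|^2$ minus the conditional mutual information. By Eq. (2), it equals $\frac12\int_0^2j(t)\,dt$.

Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal E$. Jensen's inequality and a Gaussian integral give

$$\tfrac12j(1)\le\mathbb E\ln\Lambda\le\ln\mathbb E\Lambda=\ln\mathbb E\,e^{2\xi\cdot\xi'}.\tag{B2}$$

*Step 3: reflection.* Let $O$ depend on the field in $D$, and put $O'=\mathbb E[O|\mathcal E]$. The Cauchy–Schwarz inequality for the form in Assumption 2 gives

$$\mathbb E\,O'^2=\mathbb E\,OO'\le(\mathbb E\,O\theta O)^{1/2}(\mathbb E\,O'\theta O')^{1/2}\le(\mathbb E\,O\theta O)^{1/2}(\mathbb E\,O'^2)^{1/2}.$$

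Thus $\mathbb E\,O'^2\le\mathbb E\,O\theta O$. Apply this to $O=\xi_{i_1}\cdots\xi_{i_n}$, sum over the indices, and use Assumption 3:

$$0\le\mathbb E(\xi\cdot\xi')^n\le\mathbb E(\xi\cdot\theta\xi)^n\le A^n\,\mathbb E_G(\xi\cdot\theta\xi)^n.\tag{B3}$$

Here $\mathbb E_G$ refers to the Gaussian field with the same covariance.

*Step 4: the Gaussian integral.* Let $M={\rm Cov}(\xi,\xi)$ and $M^\theta={\rm Cov}(\xi,\theta\xi)$. The kernel $\mathbb E\,\varphi(x)\,\theta\varphi(x')$ is continuous and positive semidefinite in the open cap. By Cauchy–Schwarz, ${\rm tr}\,M^\theta$ is at most the integral of its diagonal. As $L\to\infty$, uniformly in the partition,

$${\rm tr}\,M^\theta\le\int_{|x|<r_0}\Big(\frac{r_0}{r_0^2-|x|^2}\Big)^{2X}d^2x+o(1)=T_0+o(1),$$

$${\rm tr}\,M^2\le\pi r_0^2\int_{|x|<r_0}|x|^{-4X}d^2x+o(1)=(1-2X)T_0^2+o(1).$$

In particular, ${\rm tr}\,M^2\le T_0^2$ for large $L$.

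Under $\mathbb E_G$, the vectors $(\xi\pm\theta\xi)/\sqrt2$ are independent, with covariances $M_\pm=M\pm M^\theta\ge0$. Since $M_++M_-=2M$, we have $2A\|M_\pm\|\le\frac12$ and ${\rm tr}(M_+^2+M_-^2)\le4T_0^2$. The exponential series formed from Eq. (B3) therefore converge absolutely. Using $-\ln(1-s)\le s+s^2$ for $|s|\le\frac12$, we obtain

$$\begin{aligned}\ln\mathbb E\,e^{2\xi\cdot\xi'}&\le-\tfrac12{\rm tr}\ln(1-2AM_+)-\tfrac12{\rm tr}\ln(1+2AM_-)\\&\le2AT_0+8A^2T_0^2+o(1)=\tfrac38+o(1).\end{aligned}$$

With Eqs. (B1) and (B2), this gives $\limsup\pi r_0^2Q_L\le\frac34$, which is Eq. (12).

*Step 5: existence of scaling functions.* Let

$$F_\epsilon=I_\epsilon-\tfrac\kappa2\,\mathbb E\Phi^2\,{\rm vol}(B_\rho).$$

The subtracted term is linear in $V$, and $-F_\epsilon$ is the relative entropy of the regulated record with respect to pure noise.

For small $\epsilon$, every $\lambda_l$ is at most $(2L)^y$. Apply data processing and Eq. (2) to finitely many modes, and then take the supremum over the number of modes. This gives

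$$0\le-F_\epsilon(V)\le2VQ_{2L}.$$

By Eq. (12), the right side is finite and $O(V)$ for large $L$. Also, $-F_\epsilon$ increases with $V$. The concave functions $F_\epsilon$ are thus locally bounded, uniformly for small $\epsilon$. A subsequence converges, and its limit has finite $a$. Any other scaling function differs from such a limit by an affine function. ∎

## References

[1] R. A. Patil and A. W. W. Ludwig, arXiv:2507.07959.

[2] R. A. Patil and A. W. W. Ludwig, *Irreversibility of Learning*, arXiv:2612.00162.

[3] A. Nahum and J. L. Jacobsen, arXiv:2504.01264.

[4] A. Zabalo et al., Phys. Rev. Lett. **128**, 050602 (2022).

[5] A. B. Zamolodchikov, JETP Lett. **43**, 730 (1986).

[6] D. Friedan and A. Konechny, Phys. Rev. Lett. **93**, 030402 (2004).

[7] Z. Komargodski and A. Schwimmer, JHEP **12** (2011) 099; G. Cuomo, Z. Komargodski and A. Raviv-Moshe, Phys. Rev. Lett. **128**, 021603 (2022).

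[8] H. Casini and M. Huerta, Phys. Rev. D **85**, 125016 (2012); H. Casini, E. Testé and G. Torroba, Phys. Rev. Lett. **118**, 261602 (2017); H. Casini, I. Salazar Landea and G. Torroba, arXiv:2303.16935.

[9] E. Witten, Adv. Theor. Math. Phys. **2**, 253 (1998).

[10] I. Klich, R. Rajagopal and D. Vaman, arXiv:2610.19286.

[11] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005); M. Zakai, ibid. **51**, 3017 (2005).

[12] F. Camia, C. Garban and C. M. Newman, Ann. Probab. **43**, 528 (2015); D. Chelkak, C. Hongler and K. Izyurov, Ann. Math. **181**, 1087 (2015).

[13] C. M. Newman, Z. Wahrsch. Verw. Gebiete **33**, 75 (1975).

[14] S. S. Gubser and I. Mitra, Phys. Rev. D **67**, 064018 (2003); S. S. Gubser and I. R. Klebanov, Nucl. Phys. B **656**, 23 (2003).
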